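# KERNEL ESTIMATION OF THE SPHERE RADIUS DENSITY ON THE WHOLE HALF-LINE IN WICKSELL'S CORPUSCLE PROBLEM

Claude

*Autonomous unpublished manuscript*

We estimate the density of sphere radii from $n$ independent profile radii, without assuming that the radii are bounded or bounded away from zero. Consider the densities satisfying given bounds on their height, their mean and their $L^p$ smoothness of order $\beta>0$, where some density satisfies all three bounds strictly. We show that the minimax $L^p(0,\infty)$ risk over this class has exact order $(n^{-1}\log^\nu n)^{\beta/(2\beta+2)}$, with $\nu=1$ for $p=1$, $\nu=0$ for $1<p<\infty$, and $\nu=2$ for $p=\infty$. For $p=\infty$ we also determine the asymptotic constant. The rates are attained by a kernel estimator with a data-driven bandwidth, given an upper bound on the density and a kernel of sufficiently high order.

*AMS subject classification:* 62G07, 62C20.
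*Key words and phrases:* kernel density estimators, minimax risk, particle size distribution, stereology, supremum norm.

## 1. Introduction.

Spheres of random size are scattered through an opaque body, of which only a plane section can be seen. Let the sphere radius have density $f$ on $[0,\infty)$, distribution function $F$ and finite mean $\mu=\mu(f)$. We observe independent profile radii $X_1,\dots,X_n$. By Wicksell (1925) their density is

$$g(y)=y\,q(y),\qquad q(y)=\frac1\mu\int_y^\infty\frac{f(r)}{\sqrt{r^2-y^2}}\,dr. \tag{1.1}$$

Tonelli's theorem gives the inversion formula

$$\frac{1-F(r)}{\mu}=\frac2\pi\int_r^\infty\frac{g(y)}{\sqrt{y^2-r^2}}\,dy,\qquad r\ge0, \tag{1.2}$$

and in particular $\int q=\pi/(2\mu)$.

Van Es & Hoogendoorn (1988) introduced a kernel estimator of $f/\mu$. For bounded $f$ supported in an interval $[\varepsilon,R]$, $\varepsilon>0$, they computed its expectation and bounded its variance at a fixed $x>0$ by $O(\log(1/h)/(nh^2))$, where $h$ is the bandwidth. They expected the logarithm to be superfluous, and they pointed out large errors near the origin. For the related estimators of Taylor (1983) and Hall & Smith (1988) the variance at a fixed positive point is of order $1/(nh^2)$. Hall & Smith showed that the resulting rate $n^{-1/3}$ for twice differentiable densities is optimal; see also Van Es & Hoogendoorn (1990).

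Later work on the density includes the wavelet method of Antoniadis, Fan & Gijbels (2001) and the confidence bands of Wojdyła & Szkutnik (2018) for the density of the squared radii. Kerkyacharian, Petrushev, Picard & Willer (2007) obtained adaptive rates in weighted $L^p$ norms, $1<p<\infty$, with additional logarithmic factors, in a white noise version of the problem on a bounded interval. Estimation of $F$ is a different problem, treated by Groeneboom & Jongbloed (1995) and Golubev & Levit (1998).

In this paper we remove the support condition at both ends and determine exactly which logarithms are then unavoidable. Section 2 gives the expectation and a variance bound valid for all $x\ge0$ and all bounded densities with finite mean. Section 3 treats nondegenerate classes of bounded densities with bounded mean and smoothness $\beta$. The minimax risk over such a class has order $(n^{-1}\log^\nu n)^{\beta/(2\beta+2)}$, where $\nu$ depends on the loss as follows.

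| loss | at a fixed $x\in(0,1]$ | at $x=0$ | $L^1$ | $L^p$, $1<p<\infty$ | supremum |
|---|---|---|---|---|---|
| $\nu$ | 0 | 1 | 1 | 0 | 2 |

The squared logarithm contrasts with the single logarithm in ordinary density estimation and in deconvolution with ordinary smooth errors (Lounici & Nickl (2011)). For this case we also find the exact constant. The power of $n$ is classical. To our knowledge the three logarithmic rates and the constant are new. In section 4 we choose the bandwidth from the data. The longer proofs are in the appendix.

## 2. A kernel estimator on the half-line.

By a *kernel* we mean a Lipschitz function $K$ on $\mathbb R$ with integral one and support in $[0,A]$, for some $A\ge1$. It has *order* $m$ if $\int v^jK(v)dv=0$ for $1\le j\le m$. Infinitely differentiable kernels of every order exist. We estimate $u=f/\mu$ by

$$u_{nh}(x)=\frac1n\sum_{i=1}^nU_{x,h}(X_i),\qquad U_{x,h}(y)=\frac{2}{\pi h^2}\int_0^y\frac{K'((r-x)/h)}{\sqrt{y^2-r^2}}\,dr. \tag{2.1}$$

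This is the construction of Van Es & Hoogendoorn with a one-sided kernel. That standard boundary device removes the correction term from their formula for the expectation, and the following proof is essentially theirs.

**Theorem 2.1.** *If $f$ has a finite mean, then for all $x\ge0$ and $h>0$*

$$E\,u_{nh}(x)=\int K(v)\,u(x+hv)\,dv. \tag{2.2}$$

**Proof.** Put $w(r)=h^{-1}K((r-x)/h)$. By Fubini's theorem and (1.2) the expectation is $\mu^{-1}\int_0^\infty w'(1-F)$. Integrate by parts and use $w(0)=0$. □

Write $\Lambda(x)=1+\log^+(1/x)$ and

$$\|\varphi\|_\pm^2=\frac1{2\pi}\int|t|^{\pm1}|\hat\varphi(t)|^2dt,\qquad \hat\varphi(t)=\int e^{-itv}\varphi(v)dv.$$

**Theorem 2.2.** *Suppose that $f\le B$ and that $f$ has a finite mean. There is a constant $C$, depending only on $K$ and $B$, such that for $0<h\le1$ and all $x\ge0$*

$$\operatorname{var}u_{nh}(x)\le\frac{C\Lambda(x\vee h)}{nh^2},\qquad \int_0^\infty\operatorname{var}u_{nh}(x)\,dx\le\frac C{nh^2}. \tag{2.3}$$

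*Moreover, if $h\to0$ and $x/h\to\infty$, then uniformly in such $f$*

$$nh^2\operatorname{var}u_{nh}(x)=\frac2\pi\|K\|_+^2\,q(x)+o(1+q(x)). \tag{2.4}$$

**Remark 2.3.** If $K$ is instead supported in $[-A,A]$ and $x\ge Ah$, then (2.1) is the estimator with kernel $K(\cdot-A)$ at the point $x-Ah$. By (A.2) below, (2.4) therefore also holds for the original estimator of Van Es & Hoogendoorn.

To pass from $u$ to $f$ we use a truncated form of the usual estimator of $\mu$:

$$\frac1{\mu_n}=\max\Big\{\frac1n,\ \frac2{\pi n}\sum_{i=1}^n\frac1{X_i\vee n^{-1/2}}\Big\},\qquad f_{nh}=\mu_nu_{nh}. \tag{2.5}$$

From now on all kernels are infinitely differentiable.

## 3. The minimax risks.

Write $\beta=k+\alpha$, with $k\ge0$ an integer and $0<\alpha\le1$. For $1\le p\le\infty$ and a function $f$ with $k$ weak derivatives put

$$[f]_{\beta,p}=\sup_{t>0}\,t^{-\alpha}\|f^{(k)}(\cdot+t)-f^{(k)}\|_p .$$

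Norms are taken over the domain of the function, which for densities is $[0,\infty)$. For $p=\infty$ this is the Hölder seminorm; we then write $[f]_\beta$ and use continuous versions. Let $\mathcal F_p$ be the class of densities on $[0,\infty)$ with

$$[f]_{\beta,p}\le L,\qquad \|f\|_\infty\le B,\qquad \mu(f)\le M. \tag{3.1}$$

We call $\mathcal F_p$ *nondegenerate* if some density $f_*$ satisfies all three inequalities strictly. Dilating a smooth density shows that this is the case whenever $M$ is large enough. All infima below are over all estimators based on $X_1,\dots,X_n$.

**Theorem 3.1.** *If $\mathcal F_\infty$ is nondegenerate, then as $n\to\infty$, uniformly in $0\le x\le1$,*

$$\inf_T\sup_{f\in\mathcal F_\infty}E|T-f(x)|\asymp\Big(\frac{\Lambda(x\vee n^{-1})}{n}\Big)^{\beta/(2\beta+2)}.$$

So the logarithm in (2.3) cannot be avoided by any method. For the global risks define

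$$R_{n,p}=\inf_{\tilde f}\sup_{f\in\mathcal F_p}E\|\tilde f-f\|_p,\qquad \nu_1=1,\quad \nu_p=0\ \ (1<p<\infty),\quad \nu_\infty=2.$$

**Theorem 3.2.** *If $\beta>0$, $1\le p\le\infty$ and $\mathcal F_p$ is nondegenerate, then*

$$R_{n,p}\asymp\Big(\frac{\log^{\nu_p}n}{n}\Big)^{\beta/(2\beta+2)}.$$

For the supremum norm we can be more precise. Put

$$D=\sup_{f\in\mathcal F_\infty}\mu(f)f(0),\qquad \gamma_\beta=\sup\{\varphi(0):\varphi\in C_c^\infty(\mathbb R),\ [\varphi]_\beta\le1,\ \|\varphi\|_-\le1\}.$$

Mixing $f_*$ with a smooth density that is positive at zero shows that $D>0$. Clearly $\gamma_\beta>0$, and it is finite by lemma A.3.

**Theorem 3.3.** *If $\beta>0$ and $\mathcal F_\infty$ is nondegenerate, then*

$$R_{n,\infty}=(1+o(1))\,\gamma_\beta\,L^{1/(\beta+1)}\Big(\frac{D\log^2n}{4\pi(\beta+1)^2\,n}\Big)^{\beta/(2\beta+2)}. \tag{3.2}$$

**Remark 3.4.** Exact constants for the supremum norm go back to Korostelev (1993). The link with an optimal recovery problem, such as the one defining $\gamma_\beta$, is due to Donoho (1994), and direct density estimation was treated by Korostelev & Nussbaum (1999). We use their scheme of balancing a kernel against many bumps with unknown signs. Here the noise level is unbounded near zero, and disjoint bumps in $f$ produce overlapping changes in $g$. These two features require separate arguments.

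## 4. Selecting the bandwidth.

Let $\xi_h=u_{nh}-Eu_{nh}$, and consider bandwidths in the range

$$n^{-1/2}\le h\le\exp(-\sqrt{\log n}). \tag{4.1}$$

**Proposition 4.1.** *Let $1\le p\le\infty$. There are $C_0$ and $n_0$, depending only on $K$, $B$ and $p$, such that for $n\ge n_0$, all $h$ in (4.1) and all $f\le B$ with finite mean*

$$P\big(\|\xi_h\|_p>t_n(h)\big)\le n^{-10},\qquad\text{where } t_n(h)=C_0\Big(\frac{\log^{\nu_p}n}{nh^2}\Big)^{1/2}.$$

*This does not require $\int K=1$.*

We apply the rule of Lepski (1991). Let $H_n$ be the set of powers of two in (4.1). Let $\hat h$ be the largest $h\in H_n$ such that

$$\|u_{nh}-u_{nh'}\|_p\le4t_n(h')\quad\text{for all }h'\in H_n,\ h'\le h.$$

This rule does not involve $\beta$, $L$ or $M$.

**Theorem 4.2.** *If $K$ has order $m$, then for all $0<\beta\le m+1$, $L$ and $M$*

$$\sup_{f\in\mathcal F_p}E\|f_{n\hat h}-f\|_p=O\Big(\big(n^{-1}\log^{\nu_p}n\big)^{\beta/(2\beta+2)}\Big).$$

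**Proof.** By (2.2), Taylor's formula and Minkowski's inequality,

$$\|Eu_{nh}-u\|_p\le C_1h^\beta. \tag{4.2}$$

Let $h_*$ be the largest $h\in H_n$ with $C_1h^\beta\le t_n(h)$. For large $n$ it exists, and $t_n(h_*)$ has the order claimed.

Outside an event of probability $O(n^{-9})$ we have $\|\xi_h\|_p\le t_n(h)$ for all $h\in H_n$. Then $\|u_{nh}-u\|_p\le2t_n(h)$ for all $h\le h_*$ in $H_n$. Since $t_n$ is decreasing, it follows that $\hat h\ge h_*$, and so $\|u_{n\hat h}-u\|_p\le6t_n(h_*)$.

On the exceptional event $\|u_{n\hat h}-u\|_p\le Cn$, by (A.3). Lemma A.1 transfers the bound from $u$ to $f$. □

## 5. Discussion.

The two logarithms in (3.2) can be understood as follows. If $f(0)>0$, spheres of every larger size contribute to the small profiles, and $q(x)$ grows like $\log(1/x)$. Put $\ell=\log(1/h)$. Around $x=h^a$ the variance is proportional to $a\ell$, while the number of windows of width $h$ is about $e^{(1-a)\ell}$. The square of the largest error there is thus proportional to $a(1-a)\ell^2$. This is maximal at $a=1/2$. The hardest radii are therefore of order $\sqrt h$, and our lower bound uses only perturbations at that scale. On $[c,\infty)$, $c>0$, the proof of proposition 4.1 gives an upper bound with one logarithm.

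The logarithm for $p=1$ comes from the large spheres. They are overrepresented in the section, and a bound on the mean allows the profiles to be spread evenly over $\log n$ dyadic scales. On a bounded interval this logarithm disappears, by (2.3).

All results assume independent observations. The rule of section 4 needs the bound $B$, and we do not claim that it attains the constant in (3.2).

## Appendix. Proofs.

The letters $C,c$ denote positive constants that do not depend on $n$, $h$, $x$, $\theta$ or on the member of the class considered.

### A.1. Proof of theorem 2.2.

From $f\le B$ we get $\mu\ge1/(2B)$ and $u\le2B^2$. Splitting the integral (1.1) at $r=y+1$ gives $q(y)\le2B^2\operatorname{arcosh}(1+1/y)+2B$. Since $\int q=\pi/(2\mu)$ and $\int yq=1$, we have

$$q\le C\Lambda,\qquad\int(1+y)q(y)dy\le C,\qquad\|q\|_s\le C_s\quad(1\le s<\infty). \tag{A.1}$$

For $0<y<y'$, the $L^1(dr)$ distance between $(r^2-y^2)^{-1/2}1_{\{r>y\}}$ and the same function with $y'$ equals $2\operatorname{arcosh}(y'/y)-\log(y'/y)$. Hence

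$$|q(y')-q(y)|\le C\big((y'-y)/y\big)^{1/2}. \tag{A.2}$$

Put $\rho_h(t)=h^{-1}(1+t/h)^{-3/2}1_{\{t>0\}}$. We claim that

$$|U_{x,h}(y)|\le Ch^{-1/2}(y+h)^{-1/2}\rho_h(y-x)\le Ch^{-2}. \tag{A.3}$$

For $y\le x$ the left side is zero. For $x<y\le x+2Ah$ it is at most

$$Ch^{-2}\int_x^y\big(y(y-r)\big)^{-1/2}dr\le Ch^{-2}\Big(\frac{h}{x+h}\Big)^{1/2}.$$

For $y>x+2Ah$, integration by parts gives

$$|U_{x,h}(y)|=\frac2{\pi h}\Big|\int K\Big(\frac{r-x}h\Big)\frac{r\,dr}{(y^2-r^2)^{3/2}}\Big|\le Cy^{-1/2}(y-x)^{-3/2}.$$

This proves (A.3). Consequently

$$EU_{x,h}(X_1)^2\le Ch^{-2}q_h(x),\qquad q_h(x)=\int_0^\infty(1+z)^{-3}q(x+hz)\,dz. \tag{A.4}$$

As $\Lambda$ is nonincreasing and $\Lambda(hz)\le\Lambda(h)\Lambda(z)$, we have $q_h(x)\le C\Lambda(x\vee h)$. The last two bounds in (A.1) also hold for $q_h$, by Fubini and Minkowski. This gives (2.3).

Now put $\tau=h/x$ and substitute $y=x+hz$, $r=x+hv$. We find

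$$h^2EU_{x,h}(X_1)^2=\frac2{\pi^2}\int_0^\infty G_\tau(z)^2(1+\tau z)\,q(x+hz)\,dz,$$

$$G_\tau(z)=\int_0^z\frac{K'(v)\,dv}{\sqrt{z-v}\,\sqrt{1+\tau(z+v)/2}}.$$

By (A.3), $G_\tau(z)^2(1+\tau z)\le C(1+z)^{-3}$. By (A.2), replacing $q(x+hz)$ with $q(x)$ therefore costs $O(\sqrt\tau)$. Dominated convergence gives $\int G_\tau^2(1+\tau z)dz\to\int G_0^2$ as $\tau\to0$. Convolution with $z^{-1/2}1_{\{z>0\}}$ has a Fourier multiplier of modulus $(\pi/|t|)^{1/2}$, so $\int G_0^2=\pi\|K\|_+^2$. Finally $EU_{x,h}(X_1)$ is bounded, by (2.2). This proves (2.4). □

### A.2. The effect of estimating $\mu$.

**Lemma A.1.** *Let $\|\cdot\|$ be an $L^p$ norm or the absolute value at a point, and let $\tilde u$ be an estimator with $\|\tilde u\|\le Cn$. Uniformly over $f\le B$ with $\mu\le M$,*

$$E\|\mu_n\tilde u-f\|\le(1+o(1))\,\mu\,E\|\tilde u-u\|+O(n^{-1/2}\log^{3/2}n).$$

**Proof.** The variable $1/(X_1\vee n^{-1/2})$ is at most $\sqrt n$. By (A.1) its second moment is $O(\log^2n)$, and its mean differs from $\pi/(2\mu)$ by at most $\int_0^{n^{-1/2}}q=O(n^{-1/2}\log n)$. Bernstein's inequality and $\mu\le M$ give $|\mu_n-\mu|\le Cn^{-1/2}\log^{3/2}n$ outside an event of probability $O(n^{-10})$. On that event use $\mu_n\le n$. Elsewhere use $\mu_n\tilde u-f=\mu_n(\tilde u-u)+(\mu_n-\mu)u$. □

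Since $\beta/(2\beta+2)<1/2$, the remainder is negligible in all our applications.

### A.3. Proof of proposition 4.1.

First let $p<\infty$. We show that

$$E\|\xi_h\|_p\le C\big(\log^{\nu_p}n/(nh^2)\big)^{1/2}. \tag{A.5}$$

For $p\le2$, (A.4) gives $E|\xi_h(x)|^p\le C(q_h(x)/(nh^2))^{p/2}$. If $p=2$ we integrate. If $1<p<2$, Hölder's inequality gives

$$\int q_h^{p/2}\le\Big(\int(1+x)q_h\Big)^{p/2}\Big(\int(1+x)^{-p/(2-p)}dx\Big)^{1-p/2}\le C.$$

If $p=1$, the same inequality on $[0,n]$ gives $\int_0^nq_h^{1/2}\le C\sqrt{\log n}$, while by (A.3)

$$E\int_n^\infty|\xi_h|\le2E\int_n^\infty|U_{x,h}(X_1)|dx\le C(nh)^{-1/2}.$$

For $p>2$, Rosenthal's inequality, (A.3), (A.4) and $nh^2\ge1$ give

$$E|\xi_h(x)|^p\le C\Big(\frac{q_h(x)}{nh^2}\Big)^{p/2}+\frac{Cq_h(x)}{(nh^2)^{p-1}}\le\frac{C\,(q_h(x)^{p/2}+q_h(x))}{(nh^2)^{p/2}}.$$

Integration completes the proof of (A.5).

We now use the following consequence of Bousquet's (2002) form of Talagrand's inequality. Let $\bar Y$ be the mean of $n$ independent copies of a centred variable $Y$ in a separable Banach space. Suppose that $\|Y\|\le d$, and that $\zeta(Y)$ has variance at most $\sigma^2$ for every functional $\zeta$ of norm one. Then

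$$P\Big(\|\bar Y\|>2E\|\bar Y\|+\sigma\sqrt{2t/n}+2dt/n\Big)\le e^{-t},\qquad t>0.$$

In our case (A.3) allows $d=Ch^{-1}\|\rho_h\|_p\le Ch^{-2+1/p}$. Let $p'$ be the conjugate exponent, $\|\zeta\|_{p'}\le1$ and $W=|\zeta|*\rho_h$. By (A.3), (A.1) and Young's inequality,

$$E\Big(\int\zeta(x)U_{x,h}(X_1)dx\Big)^2\le\frac Ch\int qW^2\le\frac Ch\|q\|_p\|W\|_{p'}\|W\|_\infty\le Ch^{-2+1/p}.$$

Take $t=10\log n$. In the range (4.1) we have $h^{1/p}\log n\to0$ and $nh^2\ge1$. Both additional terms are therefore $O((nh^2)^{-1/2})$, which settles the case $p<\infty$.

Now let $p=\infty$. For $x>n^3$, (A.3) gives the deterministic bound

$$|\xi_h(x)|\le Cn^{-3/2}h^{-3/2}=o\big((nh^2)^{-1/2}\big). \tag{A.6}$$

The derivative of $\xi_h$ is $-h^{-1}$ times the corresponding process with $K'$ in place of $K$. It is thus bounded by $Ch^{-3}\le Cn^{3/2}$, and it suffices to consider a grid of mesh $n^{-3}$ in $[0,n^3]$. At each grid point the variance is at most $C\log n/(nh^2)$ and the summands are at most $Ch^{-2}$. Bernstein's inequality gives $|\xi_h(x)|\le C\log n/(\sqrt n\,h)$ with probability at least $1-n^{-17}$. A union bound finishes the proof. □

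### A.4. Proofs of theorems 3.1 and 3.2.

We perturb densities by translates and dilates of $\varphi=\psi''$, where $\psi\in C_c^\infty(\mathbb R)$ has support in $[-A,A]$. Such perturbations change neither the total mass nor the mean.

**Lemma A.2.** *Let $x\ge2Ah$, $\tau=h/x$ and*

$$Q_x(y)=\int_y^\infty\varphi\Big(\frac{r-x}h\Big)\frac{dr}{\sqrt{r^2-y^2}},\qquad y>0.$$

*Then $Q_x(x+hz)=(\tau/2)^{1/2}H_\tau(z)$ for $z>-1/\tau$, where $H_\tau(z)=0$ for $z\ge A$ and $|H_\tau(z)|\le C(1+|z|)^{-5/2}$. As $\tau\to0$, $H_\tau$ converges pointwise to a function $H_0$ with $\int H_0^2=\pi\|\varphi\|_-^2$. In particular*

$$\int yQ_x(y)^2dy=\frac{h^2}2\int_{-1/\tau}^A(1+\tau z)H_\tau(z)^2dz\le Ch^2. \tag{A.7}$$

**Proof.** Substitution gives

$$H_\tau(z)=\int_z^\infty\varphi(v)(v-z)^{-1/2}\big(1+\tau(v+z)/2\big)^{-1/2}dv.$$

On the support of $\varphi$ we have $1+\tau(v+z)/2\ge1/4$, so $H_\tau$ is bounded. For $z<-2A$ integrate by parts twice, using $v-z\ge|z|/2$ and $\tau<1/|z|$. This gives the decay. The limit follows by dominated convergence, and its norm by Plancherel's theorem as in A.1. □

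We also use a standard testing bound (Tsybakov (2009), chapter 2). If the $\chi^2$ divergence between two densities is at most $C/n$, then every test between them from $n$ observations has error probabilities summing to at least $e^{-C}/2$.

**Proof of theorem 3.1.** Take $h=(\Lambda(x\vee n^{-1})/n)^{1/(2\beta+2)}$, and note that $\Lambda(x\vee h)\asymp\Lambda(x\vee n^{-1})$. For a kernel of order $k$, the upper bound follows from (2.3), (4.2) and lemma A.1.

For the lower bound, mix $f_*$ with a small multiple of a smooth density that is positive on $[0,3]$. This gives a density $f_0$ that satisfies (3.1) strictly and has $f_0\ge c$ on $[0,3]$. Hence $q_0\ge c\Lambda$ on $(0,2]$. Fix $\varphi=\psi''$ with $\varphi(0)=1$, and let $\delta=c_1h^\beta$ with $c_1$ small.

If $x\ge2Ah$, compare $f_0$ with $f_0+\delta\varphi((\cdot-x)/h)$, which lies in $\mathcal F_\infty$. The profile densities differ only for $y\le3x/2$. By (A.7) their $\chi^2$ divergence is at most $C\delta^2h^2/\Lambda(x)\le C/n$.

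If $x<2Ah$, use $f_0+\delta\varphi_1(\cdot/h)$ instead. Here $\varphi_1\in C_c^\infty(\mathbb R)$ equals one on $[0,2A]$, and $\int_0^\infty\varphi_1=\int_0^\infty v\varphi_1(v)dv=0$. The change in $q(y)$ is at most $C\delta\Lambda(y/h)$ and vanishes for $y>Ch$. The divergence is therefore at most $C\delta^2h^2/\Lambda(h)\le C/n$.

In both cases the two densities differ by $\delta$ at $x$, and the testing bound applies. □

**Proof of theorem 3.2.** The upper bounds are in theorem 4.2, and the lower bound for $p=\infty$ follows from theorem 3.3. For $p<\infty$ we use Assouad's method. Put

$$J=1\ \ (p>1),\qquad J=\Big\lfloor\frac{\beta\log_2n}{4\beta+4}\Big\rfloor\ \ (p=1),\qquad h=(J/n)^{1/(2\beta+2)}.$$

Let $\omega$ be a smooth density supported in $[1/2,5]$ and positive on $[1,4]$. Define

$$f_1(r)=\Big(1-\frac1J\sum_{i=1}^J2^{-i}\Big)\omega(r)+\frac1J\sum_{i=1}^J4^{-i}\omega(2^{-i}r).$$

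This is a density whose mean, supremum and seminorm are bounded uniformly in $J$. Also $f_1\ge c/(J4^i)$ on $[2^i,2^{i+2}]$ for $1\le i\le J$.

Fix a nonzero $\varphi=\psi''$. In each block $[2^i,2^{i+1}]$, $1\le i\le J$, place $\asymp2^i/h$ disjoint intervals $I_j=(x_j-Ah,x_j+Ah)$. For these indices $j$ put $\delta_j=h^\beta/(J2^i)$. For signs $\theta_j=\pm1$ let

$$P_\theta=\sum_j\theta_j\delta_j\varphi\Big(\frac{\cdot-x_j}h\Big),\qquad S=\Big(h\sum_j\delta_j^p\Big)^{1/p}\asymp h^\beta.$$

Since $2^Jh^\beta\to0$, we have $|P_\theta|\le f_1/2$ for large $n$. The supports are disjoint, so $\|P_\theta^{(s)}\|_p\le Ch^{-s}S$ for $s=k,k+1$. Thus

$$[P_\theta]_{\beta,p}\le C\sup_{t>0}t^{-\alpha}h^{-k}\min(1,t/h)\,S\le C.$$

For a small fixed $\eta>0$, all densities $f_\theta=(1-\eta)f_*+\eta(f_1+P_\theta)$ therefore lie in $\mathcal F_p$. They have a common mean.

For $y\le2^{i+1}$ we have $q_\theta(y)\ge c\int_{2^{i+1}}^{2^{i+2}}f_1(r)r^{-1}dr\ge c/(J4^i)$. By (A.7), changing one sign in block $i$ gives a $\chi^2$ divergence of at most

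$$C\delta_j^2h^2J4^i=Ch^{2\beta+2}/J=C/n.$$

Given an estimator $\tilde f$, let $\tilde\theta_j$ be the sign that fits it best in $L^p(I_j)$. Put $Y=h\sum_j\delta_j^p1_{\{\tilde\theta_j\ne\theta_j\}}$, so that $Y\le S^p$. Then

$$\|\tilde f-f_\theta\|_p\ge cY^{1/p}\ge cS^{1-p}Y.$$

For uniformly distributed $\theta$ the testing bound gives $EY\ge cS^p$. Hence $R_{n,p}\ge cS\ge ch^\beta$. □

### A.5. Proof of theorem 3.3.

Let $\mathcal K$ be the set of $K\in C_c^\infty(\mathbb R)$ with $\int K=1$ and vanishing moments of orders $1,\dots,k$. Put

$$b(K)=\sup\Big\{\Big|\int K\varphi-\varphi(0)\Big|:[\varphi]_\beta\le1\Big\}.$$

The first lemma is a duality of the kind used by Donoho (1994), in the smooth form that we need.

**Lemma A.3.** *We have $\gamma_\beta=\inf_{K\in\mathcal K}(b(K)+\|K\|_+)$. The supremum defining $\gamma_\beta$ is unchanged if it is restricted to $\varphi=\psi''$ with $\psi\in C_c^\infty(\mathbb R)$, $[\varphi]_\beta<1$ and $\|\varphi\|_-<1$.*

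**Proof.** Call the infimum $\gamma'$. From $|\int K\varphi|\le\|K\|_+\|\varphi\|_-$ we get $\gamma_\beta\le\gamma'$.

Let $\Phi$ consist of the functions with $[\phi]_\beta\le1$ and $\phi^{(j)}(0)=0$ for $0\le j\le k$. It is convex, and compact for locally uniform convergence. Let $\Psi$ be the weakly compact unit ball of the Hilbert space of real tempered distributions $\chi$ for which $\hat\chi$ is a function and $\|\chi\|_-<\infty$. For $K\in\mathcal K$,

$$b(K)+\|K\|_+=\max_{(\phi,\chi)\in\Phi\times\Psi}\langle\chi-\phi,K\rangle.$$

The pairing is affine in $K$, and affine and continuous on the compact convex set $\Phi\times\Psi$. By the minimax theorem (Fan (1953)), there is a pair with $\langle\chi-\phi,K\rangle\ge\gamma'$ for all $K\in\mathcal K$.

Since $\mathcal K$ is an affine space, $\chi-\phi$ annihilates all test functions with vanishing moments of orders $0,\dots,k$. It is therefore a polynomial of degree at most $k$, whose value at zero is at least $\gamma'$. Thus $\chi$ is a continuous function with $\chi(0)\ge\gamma'$, $[\chi]_\beta\le1$ and $\|\chi\|_-\le1$.

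Convolution with a narrow smooth probability density preserves the last two bounds and changes $\chi(0)$ arbitrarily little. The result lies in the Hilbert space with squared norm $\int(|t|^{-1}+|t|^{2k+4})|\hat\chi(t)|^2dt$. This norm dominates $|\chi(0)|$, $[\chi]_\beta$ and $\|\chi\|_-$ up to constants. The functions $\psi''$ are dense in this space: if $\chi_1$ is orthogonal to all of them, the tempered distribution $t^2(|t|^{-1}+|t|^{2k+4})\hat\chi_1$ vanishes. Approximating, and multiplying by a number slightly less than one, proves both statements. □

For $f\in\mathcal F_\infty$, Taylor's formula and the equivalence of norms on polynomials of degree $k$ give $|f(r)-f(0)|\le Cr^{\beta\wedge1}$ on $[0,2]$. Splitting (1.1) at $r=2$ then shows that, uniformly over the class,

$$\mu\,q(y)=f(0)\log(1/y)+O(1),\qquad0<y\le1. \tag{A.8}$$

**Lemma A.4.** *Let $K$ be a kernel as in section 2, infinitely differentiable. Suppose that $\ell=\log(1/h)$ satisfies $\ell/\log n\to c_0\in(0,1/2)$. Put $Z=\sqrt n\,h\,\xi_h/\ell$. Uniformly in $f\in\mathcal F_\infty$,*

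$$E\|Z\|_\infty\le\|K\|_+\Big(\frac{f(0)}{\pi\mu}\Big)^{1/2}+o(1),\qquad E\sup_{x\le h\ell}|Z(x)|\to0.$$

**Proof.** By proposition 4.1, $\|Z\|_\infty\le C$ with probability at least $1-n^{-10}$, and always $\|Z\|_\infty\le Cn$. It is therefore enough to prove the bounds in probability.

Proposition 4.1 applied to $K'$ gives $\|Z'\|_\infty\le C/h$ with probability tending to one. By this and (A.6), it suffices to consider a grid of mesh $h/\ell$ in $[0,n^3]$. Put $V(x)=nh^2\operatorname{var}\xi_h(x)$. For bounded $t$, Bernstein's inequality and $\ell/(\sqrt nh)\to0$ give

$$P(|Z(x)|>t)\le2\exp\Big(-\frac{t^2\ell^2}{2(V(x)+o(1))}\Big).$$

The interval $[0,h\ell]$ contains $O(\ell^2)$ grid points, and there $V\le C\ell$. The interval $[1,n^3]$ contains $O(n^4)$ grid points, and there $V\le C$. On both intervals the maximum of $|Z|$ over the grid thus tends to zero in probability.

On $[h\ell,1]$, (2.4) and (A.8) give

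$$V(x)=\kappa\log(1/x)+o(\ell),\qquad\kappa=\frac{2\|K\|_+^2f(0)}{\pi\mu}\le C.$$

Fix $\eta>0$ with $1/\eta$ an integer, and let $a\in\{0,\eta,\dots,1-\eta\}$. The set $[h^{a+\eta},h^a]\cap[h\ell,1]$ contains at most $2\ell e^{(1-a)\ell}$ grid points, and on it $V+o(1)\le(\kappa a+C\eta)\ell$. Since $a(1-a)\le1/4$, a choice $t^2=\kappa/2+C'\eta$ ensures that for all these $a$

$$t^2\ge2(\kappa a+C\eta)(1-a+\eta).$$

The probability that $|Z|$ exceeds $t$ at one of these grid points is then at most $4\ell e^{-\eta\ell}$. Sum over $a$, let $n\to\infty$, and then let $\eta\to0$. □

For the rest of the proof put

$$s_n^2=\frac{D\log^2n}{4\pi(\beta+1)^2n},\qquad h=(s_n/L)^{1/(\beta+1)},\qquad\ell=\log(1/h).$$

Then $\ell\sim\log n/(2\beta+2)$, so that

$$Lh^{\beta+1}=s_n,\qquad s_n^2\sim D\ell^2/(\pi n). \tag{A.9}$$

The assertion (3.2) is that $R_{n,\infty}\sim\gamma_\beta Lh^\beta$.

**The upper bound.** Fix $\varepsilon>0$ and choose $K\in\mathcal K$, with support in some $[-A,A]$, such that $b(K)+\|K\|_+\le\gamma_\beta+\varepsilon$. For $x\ge Ah$ define $\tilde u(x)$ by (2.1) with this $K$ and bandwidth $h$. For $x<Ah$ use a fixed one-sided kernel of order $k$ and bandwidth $\varepsilon h$.

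Extending $f$ to the left by its Taylor polynomial at zero does not increase $[f]_\beta$. The bias of $\mu\tilde u$ is therefore at most $b(K)Lh^\beta$ on $[Ah,\infty)$. On $[0,Ah)$ it is at most $C\varepsilon^\beta Lh^\beta$, with $C$ independent of $\varepsilon$.

By remark 2.3, lemma A.4 and (A.9), the expected supremum of the random part of $\mu\tilde u$ on $[Ah,\infty)$ is at most

$$\Big(\|K\|_+\sqrt{D/\pi}+o(1)\Big)\frac{\ell}{\sqrt n\,h}=(\|K\|_++o(1))Lh^\beta.$$

On $[0,Ah)$ it is $o(h^\beta)$, by the second statement of lemma A.4. Lemma A.1 now bounds the maximal risk of $\mu_n\tilde u$ by $(\gamma_\beta+\varepsilon+C\varepsilon^\beta+o(1))Lh^\beta$. Let $\varepsilon\to0$.

**The lower bound.** Fix $\varphi=\psi''$ as in lemma A.3, with $\varphi(0)>0$. We show that $R_{n,\infty}\ge(1-o(1))\varphi(0)Lh^\beta$, which suffices by that lemma.

*Step 1: the densities.* Take a member of $\mathcal F_\infty$ with $\mu f(0)$ close to $D$, and mix it with a small multiple of $f_*$. On a short interval $[0,\eta]$ replace the mixture by its Taylor polynomial of degree $k$ at $\eta$. This does not increase the seminorm, and it changes the function by $O(\eta^\beta)$. After renormalizing we obtain, for small $\eta$, a density $f_0$ with mean $\mu_0$ such that (3.1) holds strictly, $f_0^{(k)}$ is constant on $[0,\eta]$, $f_0(0)>0$, and

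$$\lambda:=\frac{D\|\varphi\|_-^2}{\mu_0f_0(0)}<1.$$

Choose $N\asymp h^{-1/2}/\ell$ points $x_j\in[\sqrt h,2\sqrt h]$ with spacing $h\ell$. For $\theta\in\{-1,1\}^N$ put

$$f_\theta=f_0+P_\theta,\qquad P_\theta=Lh^\beta\sum_j\theta_j\varphi\Big(\frac{\cdot-x_j}h\Big).$$

For large $n$ we have $[P_\theta]_\beta\le L$. Indeed, each bump has seminorm less than $L$, and points in different bumps give a Hölder quotient $O(\ell^{-\alpha})$.

To check that $[f_\theta]_\beta\le L$, consider two points $r<s$. If $s\le\eta$, only $P_\theta$ contributes to the Hölder quotient. If $r\ge\eta/2$, only $f_0$ contributes. Otherwise $s-r\ge\eta/2$, and $P_\theta$ contributes $O(h^\alpha)$, which is eventually less than $L-[f_0]_\beta$.

Thus $f_\theta\in\mathcal F_\infty$ for large $n$, with mean $\mu_0$. Its profile density is

$$g_\theta=g_0+\sum_j\theta_j\Delta_j,\qquad\Delta_j(y)=Lh^\beta\mu_0^{-1}\,y\,Q_{x_j}(y).$$

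Distinct $f_\theta$ are at least $2\varphi(0)Lh^\beta$ apart in supremum norm. It remains to show that, for uniformly distributed $\theta$, the probability of identifying $\theta$ correctly tends to zero uniformly over all rules.

*Step 2: separating the bumps.* The supports of the $\Delta_j$ overlap, so we divide the background $g_0$ among them. Put

$$w_j(y)=(1+10/\ell)^{-1}\Big(1+\frac{|y-x_j|}{h\sqrt\ell}\Big)^{-2}.$$

Because the spacing is $h\ell$, we have $\sum_jw_j\le(1+10/\ell)^{-1}(1+\pi^2/\ell)\le1$. Moreover $w_j(x_j+hz)\ge\frac12(1+|z|)^{-2}$ for large $n$, and $w_j(x_j+hz)\to1$ for fixed $z$.

Each $\Delta_j$ vanishes outside $(0,3\sqrt h]$. On this interval (A.8) gives $\mu_0q_0\ge(1-o(1))f_0(0)\ell/2$. Let $T_j=\Delta_j/(w_jg_0)$ there, and $T_j=0$ elsewhere. Lemma A.2 gives $\max_j\|T_j\|_\infty\to0$.

Put $n'=n+n^{2/3}$. By lemma A.2, dominated convergence and (A.9), uniformly in $j$,

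$$a_j^2:=n'\int T_j^2w_jg_0\le(1+o(1))\,\frac{2nL^2h^{2\beta}}{\mu_0f_0(0)\ell}\cdot\frac{\pi h^2\|\varphi\|_-^2}{2}=(\lambda+o(1))\,\ell. \tag{A.10}$$

Consider independent Poisson processes $\Pi_1,\dots,\Pi_N$ with intensities $n'(1+\theta_jT_j)w_jg_0$, and one more with intensity $n'(1-\sum_jw_j)g_0$. Their superposition has intensity $n'g_\theta$. The number of its points is Poisson with mean $n'$, and so is at least $n$ with probability tending to one. Given that event, $n$ points selected at random form a sample from $g_\theta$. It therefore suffices to show that $\theta$ cannot be identified even if these processes are observed separately.

*Step 3: the signs.* Let $P_j^+$, $P_j^-$ and $P_j^0$ be the laws of $\Pi_j$ for $\theta_j=1,-1$ and $0$. By independence, the largest probability of identifying all signs is

$$\prod_j(1-e_j),\qquad e_j=\frac12\int\min(dP_j^+,dP_j^-).$$

We have

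$$\log\frac{dP_j^\pm}{dP_j^0}=\int\log(1\pm T_j)\,d\Pi_j\mp n'\int T_jw_jg_0.$$

Under $P_j^0$ this variable has mean $-(1+o(1))a_j^2/2$ and variance $(1+o(1))a_j^2$. Fix $\lambda'\in(\lambda,1)$. By (A.10) and Chebyshev's inequality, both likelihood ratios exceed $e^{-\lambda'\ell/2}$ with $P_j^0$-probability at least $1/2$, for large $n$ and all $j$. Hence $e_j\ge\frac14e^{-\lambda'\ell/2}$, and

$$\sum_je_j\ge c\,\ell^{-1}e^{(1-\lambda')\ell/2}\to\infty.$$

The product therefore tends to zero.

Apply this to the rule that selects the $f_\theta$ nearest to an estimator $\tilde f$. Uniformly over estimators,

$$\max_\theta P_\theta\big(\|\tilde f-f_\theta\|_\infty\ge\varphi(0)Lh^\beta\big)\to1,$$

where $P_\theta(\cdot)$ now denotes probability under $f_\theta$. This proves the lower bound, and with it the theorem. □
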